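# Policy Search without Completeness: Realizability Suffices for Steeply Regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for policy search with restarts in general MDPs require a policy class that is closed under policy improvement. If the class is only known to contain the optimal policy, exponentially many samples can be necessary. We show that regularization removes this obstacle. We give a variant of trust region policy optimization (TRPO) that assumes only that a class $\Pi$ contains the optimal regularized policy and that the restart distribution covers this one policy. The dynamics are arbitrary and no value function class is used. With entropy regularization, the method needs $\tilde O(\log|\Pi|/\epsilon^2)$ episodes when each restart state is used twice, and $\tilde O(\log|\Pi|/\epsilon)$ when it may be reused freely, up to factors polynomial in the remaining parameters and independent of the number of states. Both exponents of $\epsilon$ are optimal. Polynomial sample complexity holds for every regularizer that keeps all action probabilities positive. The problem becomes exponentially hard with one rollout per restart state, without regularization, or with euclidean regularization and any fixed number of rollouts.

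## 1 Introduction

Policy search methods in Reinforcement Learning (RL) optimize directly over a class of policies $\Pi$. In supervised learning it is enough for the class to contain a good predictor. In RL it is not, because the quality of an action is measured through the errors of the policy that follows it.

**Policy Search with Restarts:** Conservative Policy Iteration (CPI) (Kakade and Langford 2002) draws initial states from a restart distribution $\nu$. Its error depends on the coefficient $C^{\pi^*}$, which asks $\nu$ to cover only the optimal policy. Shani, Efroni and Mannor (2020) obtained the same dependence for TRPO. However, CPI needs *completeness*, meaning that $\Pi$ can represent an improvement of every iterate, and the analysis of TRPO takes $\Pi$ to be all tabular policies. Under *realizability* alone, $\pi^*\in\Pi$, the sample complexity is exponential in the horizon (Li 2026).

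**Regularized MDPs:** Shani et al. showed that a strongly convex regularizer speeds up TRPO, with the same rate for the euclidean and the entropy regularizers. They asked for positive and negative results on regularization beyond optimization, and for further consequences of the adaptive proximity term of TRPO. We address both through one question:

> ***Can regularization make an otherwise intractable policy class learnable?***

We show that it can, and that the adaptive proximity term is the tool that does it. Section 4 proves an identity that links this term, measured on the states of the *current* policy, to the error on the states of the *optimal* policy. Section 5 builds an algorithm on the identity, and Section 6 gives lower bounds. Our contributions are:

- With two rollouts per restart state, realizability and a bound on $C^{\pi^*}$ give polynomial sample complexity for every *steep* regularizer, such as the entropy.
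- For the entropy, the optimal dependence on the accuracy is $\epsilon^{-2}$ for any fixed number $m\ge2$ of rollouts, and $\epsilon^{-1}$ for unrestricted $m$.
- One rollout is exponentially insufficient for every regularizer. Any fixed number of rollouts is exponentially insufficient for the euclidean regularizer. Thus, two regularizers with equal optimization rates differ exponentially in sample complexity.

## 2 Regularizers in Convex Optimization

Let $\Delta_{\mathcal A}$ be the simplex over $A\geq2$ actions. A *regularizer* is a continuous function $\omega:\Delta_{\mathcal A}\to\mathbb R$ that is invariant to permutations of the actions, differentiable in the relative interior, and 1-strongly convex w.r.t. $\|\cdot\|_2$. We shift it to vanish at the uniform distribution, its minimizer, and denote its maximum by $\omega_{\max}$. Its Bregman distance satisfies $B_\omega(p,p')\ge\frac12\|p-p'\|_2^2$.

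We call $\omega$ **steep** if the minimizer of $\langle q,p\rangle+\omega(p)$ has full support for every $q\in\mathbb R^A$. The entropy regularizer $\sum_ap_a\log(Ap_a)$ is steep, and so is the Tsallis regularizer $4\sqrt A-4\sum_a\sqrt{p_a}$. The euclidean regularizer $\frac12\|p\|_2^2-\frac1{2A}$ is not. If $A=2$ and $\omega$ is not steep, it has a *threshold* $G>0$: the minimizer is deterministic whenever $|q_1-q_2|\ge G$.

For $p'$ of full support, define the *score* $\ell_{p'}(a)=\omega(p')+\langle\nabla\omega(p'),e_a-p'\rangle$. For the entropy, $\ell_{p'}(a)=\log(Ap'_a)$. By definition,
$$\langle p,\ell_{p'}\rangle=\omega(p)-B_\omega(p,p').\tag{1}$$

## 3 Preliminaries and Notations

We consider a discounted MDP with a finite, arbitrarily large state space, costs $c(s,a)\in[0,1]$, transition kernel $P$, and horizon $H=1/(1-\gamma)$. The regularized value and the visitation distribution of a policy are
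$$v^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\lambda\omega(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big],\qquad d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}.$$
We assume $\lambda\le1$ and $\lambda\omega_{\max}\le1$. Then $v^\pi\in[0,2H]$, while the optimal value $v^*$ and $Q^*=c+\gamma Pv^*$ lie in $[0,H]$. At each state, the optimal policy $\pi^*$ minimizes $\langle Q^*(s,\cdot),p\rangle+\lambda\omega(p)$, and the minimum is $v^*(s)$ (Geist et al. 2019). The *error* of $\pi$ is $\mu v^\pi-\mu v^*$, where $\mu$ is the initial distribution.

Bregman distances, scores and inner products of policies are taken state-wise. With $T^\pi$ the regularized Bellman operator, the value difference lemma (Shani et al. 2020, Appendix F) states that
$$\mu v^{\pi'}-\mu v^\pi=H\,d_{\mu,\pi'}(T^{\pi'}v^\pi-v^\pi).\tag{2}$$

In the **$m$-restart model**, each episode starts from a fresh draw from $\mu$, a fresh draw from $\nu$, or an earlier draw from $\nu$ that has been used fewer than $m$ times. The learner has no other access to $P,\mu,\nu$. In particular, it cannot reset to a state in the middle of a trajectory. The case $m=1$ is the usual restart model together with ordinary episodes.

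Sections 4 and 5 assume that $\omega$ is steep, that $\lambda>0$, and the following.

**Assumption 1 (Single-Policy Concentrability).** $C^{\pi^*}:=\|d_{\mu,\pi^*}/\nu\|_\infty\le C$ for a known $C$.

**Assumption 2 (Realizability).** The finite class $\Pi$ contains a policy $\tilde\pi$ with $\lambda\|\ell_{\tilde\pi}-\ell_{\pi^*}\|_\infty\le\zeta\le1$.

When $\pi^*\in\Pi$ we have $\zeta=0$. Allowing $\zeta>0$ also lets us replace an infinite class by a finite cover.

Since $\pi^*$ has full support, first-order optimality implies that $Q^*(s,a)+\lambda\ell_{\pi^*}(s,a)$ does not depend on $a$. Averaging over $a\sim\pi^*$ and using (1) gives
$$c(s,a)+\lambda\ell_{\pi^*}(s,a)=v^*(s)-\gamma(Pv^*)(s,a)\quad\text{for all }s,a.\tag{3}$$
In particular, $\lambda|\ell_{\pi^*}|\le H$. Call $\pi$ *admissible* if it has full support and $\lambda|\ell_\pi|\le2H$. Both $\pi^*$ and $\tilde\pi$ are admissible, so we delete all inadmissible policies from $\Pi$. By (1), $B_\omega(\cdot,\pi)\le3H/\lambda$ for admissible $\pi$.

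## 4 A Three-Point Identity for Policies

Let $b$ be the current policy and $\pi$ a candidate. We follow $b$, but charge the score of $\pi$:
$$q^b_\pi(s,a)=\mathbb E^b\Big[\sum_{t\ge0}\gamma^t(c+\lambda\ell_\pi)(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$
One rollout of $b$ estimates $q^b_\pi(s,a)$ for all candidates at once. By (3), the sum telescopes for $\pi=\pi^*$, so $q^b_{\pi^*}(s,a)=v^*(s)$ for every $a$ and every $b$. With $U$ the uniform distribution on actions, define
$$L_b(\pi)=\mathbb E_{s\sim\nu}\operatorname{Var}_{a\sim U}q^b_\pi(s,a),\qquad D_b(\pi)=d_{\mu,b}B_\omega(b,\pi),\qquad \Delta(\pi)=d_{\mu,\pi^*}B_\omega(\pi^*,\pi).$$
The *inconsistency* $L_b$ vanishes at $\pi^*$. The term $D_b$ is the adaptive proximity term of TRPO. Both can be estimated from samples. The distance $\Delta$ involves the unknown policy $\pi^*$, but it is controlled by the other two.

**Proposition 1 (Three-Point Identity).** For admissible $b$ and $\pi$,
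$$\Delta(\pi)=D_b(\pi)-D_b(\pi^*)+\tfrac1\lambda\,d_{\mu,\pi^*}\langle b-\pi^*,q^b_\pi\rangle,\tag{4}$$
$$\mu v^b-\mu v^*=\lambda H\,D_b(\pi^*).\tag{5}$$

The last term of (4) involves only the states of $\pi^*$, which are the states that $\nu$ covers. It is also a product of two errors, which is the source of the fast rates.

**Lemma 2 (Fundamental Inequality).** For admissible $b$ and $\pi$,
$$\Delta(\pi)\le D_b(\pi)-D_b(\pi^*)+\tfrac1\lambda\sqrt{2AC\,\Delta(b)\,L_b(\pi)}.$$

**Lemma 3 (Distance to Value).** Let $\epsilon\in(0,1]$. Set $\kappa=24H^2$ for the entropy and $\kappa=9AH^4/\epsilon$ for any other steep regularizer. Every admissible $\pi$ satisfies
$$\mu v^\pi-\mu v^*\le\kappa\Delta(\pi)+\epsilon/2.$$
For the entropy, the term $\epsilon/2$ can be dropped.

The proofs are in Appendix A.

## 5 Exact and Sample-Based Self-Consistent TRPO

Write $L_k,D_k$ for $L_{\pi_k},D_{\pi_k}$, and $\Delta_k$ for $\Delta(\pi_k)$.

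### 5.1 Warm Up: Exact Updates

*Self-Consistent TRPO* keeps the proximity term of TRPO and replaces the linearized objective by the inconsistency:
$$\pi_{k+1}\in\arg\min_{\pi\in\Pi}\Big\{L_k(\pi)+\tfrac1tD_k(\pi)\Big\}.\tag{6}$$

**Theorem 4 (Convergence Rate: Exact Updates).** Let $\pi^*\in\Pi$ and $t\ge AC/\lambda^2$. From any $\pi_0\in\Pi$, the iterates (6) satisfy $\Delta_{k+1}\le\Delta_k/2$. For the entropy, $\mu v^{\pi_k}-\mu v^*\le72H^3\,2^{-k}/\lambda$.

### 5.2 Sample-Based Updates

With samples, we use the constrained form of (6). Let
$$\xi=\frac{\lambda^2\epsilon}{64AC\kappa},\qquad K=\Big\lceil\log_2\frac{12H\kappa}{\lambda\epsilon}\Big\rceil.$$
The remaining parameters are given in Appendix B. For a rollout of length $T$ that starts with $(s,a)$ and then follows $\pi_k$, let $Z_\pi=\sum_{t<T}\gamma^t(c+\lambda\ell_\pi)(s_t,a_t)$.

> **Algorithm 1: Sample-Based Self-Consistent TRPO**
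>
> Choose any $\pi_0\in\Pi$. For $k=0,\dots,K-1$:
>
> 1. Run one of the tests below, and let $\Pi_k$ be the set of accepted policies.
> 2. Draw $M'$ states from $d_{\mu,\pi_k}$. Let $\hat D_k(\pi)$ be the average of $B_\omega(\pi_k,\pi)$ over them.
> 3. Choose $\pi_{k+1}\in\arg\min_{\pi\in\Pi_k}\hat D_k(\pi)$, or keep $\pi_k$ if $\Pi_k$ is empty.
>
> Return $\pi_K$.
>
> **Pair test.** Repeat $M$ times: draw $s\sim\nu$, $a\sim U$ and a uniform sign $\sigma$. Set $a'=a$ if $\sigma=1$, and draw $a'\sim U$ otherwise. Roll out from $(s,a)$ and from $(s,a')$ to get $Z_\pi$ and $Z'_\pi$. Accept $\pi$ if the average of $2\sigma Z_\pi Z'_\pi$ is at most $\xi/4$.
>
> **Multiscale test.** For $j=0,\dots,J-1$, let $\tau_j=2^{j-1}\sqrt\xi$ and draw $M_j$ triples $(s,a,a')\sim\nu\times U\times U$. For each triple, roll out $m_j$ times from $(s,a)$ and from $(s,a')$. Accept $\pi$ if, for every $j$ and every triple of level $j$, the two averages of $Z_\pi$ differ by at most $\tau_j/2$.

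**Theorem 5 (Sample Complexity: Self-Consistent TRPO).** Let $\epsilon,\delta\in(0,1]$, and let Assumptions 1 and 2 hold with $\zeta\le\xi$. With probability at least $1-\delta$, Algorithm 1 returns a policy with $\mu v^{\pi_K}-\mu v^*\le\epsilon$. The number of episodes is:

1. *(Entropy, multiscale test)* $\ \tilde O\Big(\dfrac{ACH^6\log|\Pi|}{\lambda^2\epsilon}\Big)$.
2. *(Entropy, pair test, $m=2$)* $\ \tilde O\Big(\dfrac{A^2C^2H^{12}\log|\Pi|}{\lambda^4\epsilon^2}\Big)$.
3. *(Any steep $\omega$, pair test, $m=2$)* $\ \tilde O\Big(\dfrac{A^4C^2H^{16}\log|\Pi|}{\lambda^4\epsilon^4}\Big)$.

Each episode has expected length $\tilde O(H)$. Here $\tilde O$ hides factors polylogarithmic in $A,C,H,1/\lambda,1/\epsilon,1/\delta$ and $\log|\Pi|$.

**Remark 1 (Proximity as Pessimism).** If $\pi$ were optimal, (5) would give $\mu v^*=\mu v^{\pi_k}-\lambda HD_k(\pi)$. Minimizing the proximity term therefore selects the consistent candidate that promises the smallest improvement. This protects against candidates whose promises rest on states outside the reach of $\nu$. The argument uses both the adaptive scaling and the order of arguments $B_\omega(\pi_k,\pi)$ of Schulman et al. (2015), which is the reverse of the order in mirror descent.

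**Remark 2 (What Does Regularization Supply?).** By (3), a steeply regularized optimal policy determines all optimal advantages. Realizing and covering it is therefore more informative than doing so for a deterministic policy. On the unregularized MDP, the output of Algorithm 1 has error at most $\epsilon+\lambda H\omega_{\max}$.

## 6 Lower Bounds

In this section $A=2$ and $H=100n$, where $n$ is larger than an absolute constant. Each result uses one class with $|\Pi|\le4^n$ and a family of instances, in each of which a member $\pi^*$ of $\Pi$ is optimal at all states. Learners may be randomized and may return policies outside $\Pi$.

**Theorem 6 (Lower Bound: Number of Rollouts).** Let $\omega$ be any regularizer, $0\le\lambda\omega_{\max}\le1/12$ and $0<\epsilon\le H/20$. There is a family with $C^{\pi^*}\le4$ on which guaranteeing expected error at most $\epsilon$ requires at least

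1. $2^{n/10}$ episodes if $m=1$;
2. $\min\{2^{n/10},\ c_0\,64^{-m}(H/\epsilon)^2\}$ episodes if $m<\infty$;
3. $\min\{2^{n/10},\ c_0H/\epsilon\}$ episodes if $m=\infty$.

Here $c_0>0$ is an absolute constant.

Thus, no bound that is polynomial in the other parameters can improve the exponents of $\epsilon$ in the first two claims of Theorem 5. The first claim of Theorem 6 applies in particular to CPI and TRPO with one trajectory per restart.

**Theorem 7 (Lower Bound: Regularizers That Are Not Steep).** In each of the following cases, there is a family on which guaranteeing expected error at most $H/5$ requires at least $2^{n/10}$ episodes.

1. *(Not steep)* $\omega$ has threshold $G$, $m<\infty$, and $0\le\lambda\le\min\{1/\omega_{\max},\,1/(18Gm^2)\}$. The family has $C^{\pi^*}\le\max\{4,m^2\}$.
2. *(Unregularized)* $\lambda=0$ and $m=\infty$. The family has $C^{\pi^*}\le4$.

Theorems 5 and 7 together characterize the regularizers that help.

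**Corollary 8.** Fix a regularizer on two actions and an integer $m\ge2$. Under $\pi^*\in\Pi$ and Assumption 1, the sample complexity in the $m$-restart model is polynomial in $H,C,\log|\Pi|,1/\lambda$ and $1/\epsilon$ if and only if the regularizer is steep.

| Regularizer | $m=1$ | Fixed $m\ge2$ | Unrestricted $m$ |
|---|---|---|---|
| None | exponential | exponential | exponential |
| Euclidean | exponential | exponential | open |
| Any steep | exponential | polynomial | polynomial |
| Entropy | exponential | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ |

*Table 1: Sample complexity under realizability and single-policy concentrability. "Exponential" means a lower bound of $2^{\Omega(H)}$.*

## 7 Related Works

CPI and Policy Search by Dynamic Programming (Bagnell et al. 2003) rely on completeness in the restart model. Krishnamurthy, Li and Sekhari (2025) showed that both fail without it. They also gave a polynomial algorithm for Block MDPs, which uses resets to all visited states and the stronger pushforward concentrability condition. For realizable classes with $\lambda=0$ and $m=1$, Li (2026) proved a lower bound of $\exp(\Omega(H))$ under all-policy concentrability, and a tight $\exp(\Theta(\sqrt H))$ bound under pushforward concentrability. These are the closest works. Theorem 5 needs no structure in the dynamics and coverage of only one policy. Theorems 6 and 7 concern this weaker coverage condition, and allow regularization and repeated rollouts.

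Among value-based methods, Mhammedi, Foster and Rakhlin (2024) learn from a realizable $Q^*$ with a local simulator, under a coverage condition on all policies. Zhan et al. (2022) and Uehara et al. (2023) use regularization to avoid completeness in offline RL with single-policy coverage. They need a realizable value function and also a realizable density ratio or Lagrange multiplier. See Liu, Snyder and Wei (2026) for further work on that setting. Xie et al. (2024) use realizability of the regularized policy under deterministic dynamics. Fast rates from regularization are known for tabular and value-based methods (Tiapkin et al. 2023; Hao, Jiang and Qiu 2026).

Several of our ingredients are borrowed.

- Equation (3) is path consistency, which Nachum et al. (2018) combined with a trust region and a learned value function. Testing a model of the advantages through returns goes back to Murphy (2003) and Robins (2004).
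- Equation (5) is standard for the entropy. Neu, Jonsson and Gómez (2017) identified the visitation-weighted KL divergence as a Bregman distance.
- The pair test is double sampling (Baird 1995). Repeated rollouts from one state appear in the vine variant of TRPO (Schulman et al. 2015).
- Pessimism over a set of consistent hypotheses follows Xie et al. (2021).
- The lower bounds hide latent states behind random observations, as in Krishnamurthy et al. (2025). Interpolation at square nodes is a device from approximate degree (Špalek 2008).

## 8 Conclusions and Future Work

With a steep regularizer and a second rollout from each restart state, policy search only needs to represent and cover the policy it is looking for. Removing either ingredient makes the problem exponentially hard.

Our guarantees are statistical. Algorithm 1 solves logarithmically many optimization problems over $\Pi$, and we do not claim that these are computationally easy. We have not optimized the powers of $H$ and $1/\lambda$. The euclidean case with $m$ much larger than $\sqrt C$ remains open.

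## Appendix A: The Three-Point Identity and Exact Updates

### A.1 Proof of Proposition 1

Fix $\pi$. Let $F(p)$ be the value from $\mu$ of a policy $p$ in the *unregularized* MDP with cost $c+\lambda\ell_\pi$. By (3), the cost $c+\lambda\ell_{\pi^*}$ has value $\mu v^*$ under every policy. Hence, by (1),
$$F(p)=\mu v^*+\lambda H\,d_{\mu,p}\langle p,\ell_\pi-\ell_{\pi^*}\rangle=\mu v^*+\lambda H\big(D_p(\pi^*)-D_p(\pi)\big).$$
Since $D_{\pi^*}(\pi)=\Delta(\pi)$ and $D_{\pi^*}(\pi^*)=0$,
$$F(\pi^*)-F(b)=\lambda H\big(D_b(\pi)-D_b(\pi^*)-\Delta(\pi)\big).$$
The $q$-function of $b$ in this MDP is $q^b_\pi$. So (2), applied to this MDP, gives $F(\pi^*)-F(b)=H\,d_{\mu,\pi^*}\langle\pi^*-b,q^b_\pi\rangle$. Comparing the two expressions proves (4).

For (5), take $\pi=p=b$. Then $F(b)=\mu v^b$, because $\langle b,\ell_b\rangle=\omega(b)$. ∎

### A.2 Proof of Lemma 2

At each state, $b-\pi^*$ sums to zero, so we may subtract from $q^b_\pi$ its mean over actions. By Cauchy–Schwarz and strong convexity,
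$$\langle b-\pi^*,q^b_\pi\rangle\le\|b-\pi^*\|_2\sqrt{A\operatorname{Var}_Uq^b_\pi}\le\sqrt{2A\,B_\omega(\pi^*,b)\operatorname{Var}_Uq^b_\pi}.$$
Average over $d_{\mu,\pi^*}$, apply Cauchy–Schwarz again, and use $d_{\mu,\pi^*}\le C\nu$ on the variance factor. Substituting in (4) proves the claim. ∎

### A.3 Proof of Lemma 3

Let $\mathcal E=\mu v^\pi-\mu v^*$.

**The general case.** By (1), $\omega(\pi)-\omega(\pi^*)\le\langle\pi-\pi^*,\ell_\pi\rangle$. So (2) gives
$$\mathcal E=H\,d_{\mu,\pi^*}(v^\pi-T^{\pi^*}v^\pi)\le H\,d_{\mu,\pi^*}\langle\pi-\pi^*,\ c+\gamma Pv^\pi+\lambda\ell_\pi\rangle.$$
The second vector has entries in $[-2H,4H]$, and $\|\pi-\pi^*\|_1\le\sqrt{2AB_\omega(\pi^*,\pi)}$. Centering that vector and using Jensen's inequality,
$$\mathcal E\le3H^2\sqrt{2A\Delta(\pi)}\le\epsilon/2+9AH^4\Delta(\pi)/\epsilon.$$

**The entropy case.** Let $g(s)=\lambda B_\omega(\pi,\pi^*)(s)$. Start a trajectory from $\mu$ and stop it after each action with probability $1-\gamma$. Let $\mathbb P$ and $\mathbb P^*$ be its laws under $\pi$ and $\pi^*$, and let $X$ be the sum of $g$ along it.

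By (5), $\mathbb E_{\mathbb P}X=\mathcal E$. Applying (5) from a single state $s$ shows that the expected remaining sum from $s$, including $g(s)$, is $v^\pi(s)-v^*(s)\le2H$. Since $X^2\le2\sum_tg(s_t)\sum_{t'\ge t}g(s_{t'})$, we get $\mathbb E_{\mathbb P}X^2\le4H\mathcal E$.

The Hellinger–KL inequality and the chain rule give
$$\sum\big(\sqrt{\mathbb P}-\sqrt{\mathbb P^*}\big)^2\le d_{KL}(\mathbb P^*\|\mathbb P)=H\Delta(\pi).$$
Using $\mathbb P-\mathbb P^*\le2\sqrt{\mathbb P}\,|\sqrt{\mathbb P}-\sqrt{\mathbb P^*}|$ and Cauchy–Schwarz,
$$\mathcal E\le\mathbb E_{\mathbb P^*}X+4H\sqrt{\mathcal E\Delta(\pi)}\le H\,d_{\mu,\pi^*}g+\mathcal E/2+8H^2\Delta(\pi).\tag{7}$$

It remains to bound $g$. At a fixed state let $x_a=\log(\pi_a/\pi^*_a)$, so that $x_a\le R:=3H/\lambda$. Then
$$B_\omega(\pi,\pi^*)=\sum_a\pi_a^*(x_ae^{x_a}-e^{x_a}+1),\qquad B_\omega(\pi^*,\pi)=\sum_a\pi^*_a(e^{x_a}-1-x_a).$$
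The two functions of $x_a$ vanish at zero together with their first derivatives. Their second derivatives are $(1+x)e^x$ and $e^x$. Hence $g\le\lambda(1+R)B_\omega(\pi^*,\pi)\le4HB_\omega(\pi^*,\pi)$. Now (7) gives $\mathcal E\le24H^2\Delta(\pi)$. ∎

### A.4 Proof of Theorem 4

Let $L=L_k(\pi_{k+1})$. Since $L_k(\pi^*)=0$, the update (6) gives $D_k(\pi_{k+1})-D_k(\pi^*)\le-tL$. By Lemma 2,
$$\Delta_{k+1}\le-tL+\tfrac1\lambda\sqrt{2AC\Delta_kL}\le\frac{AC}{2t\lambda^2}\Delta_k\le\frac{\Delta_k}2.$$
The second claim follows from $\Delta_0\le3H/\lambda$ and Lemma 3. ∎

## Appendix B: Sample-Based Self-Consistent TRPO

Let $W=3H^2$, so that $|Z_\pi|\le W$ for admissible $\pi$. Let $\delta'=\delta/(4K)$ and $\iota=\log(|\Pi|/\delta')$. Let $J$ be the least integer with $\tau_J\ge2W$, and set
$$T=\Big\lceil H\log\frac{48W}{\sqrt\xi}\Big\rceil,\qquad M'=\Big\lceil\frac{2^{15}\kappa^2\iota}{\lambda^2\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{512W^4\iota}{\xi^2}\Big\rceil,$$
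$$M_j=\Big\lceil\frac{16J\iota\tau_j^2}{\xi}\Big\rceil,\qquad m_j=\Big\lceil\frac{128W^2}{\tau_j^2}\log\frac{2JM_j}{\delta'}\Big\rceil.$$
A draw from $d_{\mu,\pi_k}$ takes one episode from $\mu$ of geometric length. All probabilities in iteration $k$ are conditional on the earlier iterations.

### B.1 The Consistency Tests

**Lemma 9.** For either test, with probability at least $1-2\delta'$, we have $\tilde\pi\in\Pi_k$ and $L_k(\pi)\le\xi$ for all $\pi\in\Pi_k$.

*Proof.* Let $\bar q_\pi(s,a)=\mathbb E[Z_\pi|s,a]$, and define $\bar L$ like $L_k$, with $\bar q_\pi$ in place of $q^{\pi_k}_\pi$. Truncation changes each entry by at most $\gamma^TW\le\sqrt\xi/48$. By the triangle inequality in $L_2$, $\sqrt{L_k}\le\sqrt{\bar L}+\sqrt\xi/48$. It therefore suffices to show that $\tilde\pi$ is accepted and that $\bar L\le\xi/2$ on $\Pi_k$.

Since $\kappa\ge18H^2$ and $AC\ge2$, we have $\xi\le(48H)^{-2}$. Thus $H\zeta\le H\xi\le\sqrt\xi/48$. Together with $q^{\pi_k}_{\pi^*}(s,a)=v^*(s)$, this gives
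$$|\bar q_{\tilde\pi}(s,a)-v^*(s)|\le\sqrt\xi/24\quad\text{for all }s,a.\tag{8}$$

**Pair test.** The two rollouts are independent given $(s,a,a',\sigma)$, so
$$\mathbb E[2\sigma Z_\pi Z'_\pi]=\mathbb E_{s\sim\nu}\big[\mathbb E_a\bar q_\pi^2-(\mathbb E_a\bar q_\pi)^2\big]=\bar L(\pi).$$
The summands lie in $[-2W^2,2W^2]$. By Hoeffding's inequality, all $|\Pi|$ averages are within $\xi/8$ of their means, except with probability $2|\Pi|e^{-\iota}=2\delta'$. On this event, every accepted policy has $\bar L\le3\xi/8$. By (8), $\bar L(\tilde\pi)\le\xi/576$, so $\tilde\pi$ is accepted.

**Multiscale test.** Let $h_\pi(s,a,a')=\bar q_\pi(s,a)-\bar q_\pi(s,a')$, so that $\bar L(\pi)=\frac12\mathbb Eh_\pi^2$. Let $\hat h_\pi$ be its estimate. For a fixed policy and a fixed triple of level $j$, Hoeffding's inequality gives
$$\Pr\big(|\hat h_\pi-h_\pi|\ge\tau_j/4\big)\le\frac{\delta'}{JM_j}\le\frac12.\tag{9}$$
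By (8), $|h_{\tilde\pi}|\le\sqrt\xi/12\le\tau_0/4$. A union bound over the triples shows that $\tilde\pi$ is accepted with probability at least $1-\delta'$.

Suppose that $\Pr(|h_\pi|>\tau_j)>2\iota/M_j$ for some $j$. By (9), each triple of level $j$ independently rejects $\pi$ with probability at least $\iota/M_j$. So $\pi$ is accepted with probability at most $e^{-\iota}$. Except with probability $\delta'$, no such policy is accepted.

Finally, $|h_\pi|\le\tau_J$ implies $h_\pi^2\le\tau_0^2+\sum_{j<J}4\tau_j^2\,\mathbb 1\{|h_\pi|>\tau_j\}$. Every accepted policy therefore satisfies
$$\bar L(\pi)\le\frac\xi8+\sum_{j<J}\frac{4\iota\tau_j^2}{M_j}\le\frac{3\xi}8.\qquad∎$$

### B.2 The Proximity Term

Let $\bar\Delta=\epsilon/(2\kappa)$.

**Lemma 10.** With probability at least $1-2\delta'$, if $\tilde\pi\in\Pi_k$ then
$$D_k(\pi_{k+1})-D_k(\pi^*)\le(\Delta_k+3\bar\Delta)/16.$$

*Proof.* Let $R=3H/\lambda$, $\eta=\lambda H/(64\kappa)\le\frac12$ and $u=R\iota/(\eta M')$. Any random variable $X\in[0,R]$ satisfies $\mathbb Ee^{\pm\eta X/R}\le\exp\big((\pm\eta+\eta^2)\mathbb EX/R\big)$. By Markov's inequality and a union bound, except with probability $2\delta'$,
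$$|\hat D_k(\pi)-D_k(\pi)|\le\eta D_k(\pi)+u\quad\text{for all }\pi\in\Pi.$$
Since $\hat D_k(\pi_{k+1})\le\hat D_k(\tilde\pi)$, we get $D_k(\pi_{k+1})\le(1+4\eta)D_k(\tilde\pi)+4u$. By (1), $D_k(\tilde\pi)\le D_k(\pi^*)+\zeta/\lambda$. Hence
$$D_k(\pi_{k+1})-D_k(\pi^*)\le4\eta D_k(\pi^*)+3\zeta/\lambda+4u.$$
By (5) and Lemma 3, $D_k(\pi^*)\le\kappa(\Delta_k+\bar\Delta)/(\lambda H)$, so the first term is at most $(\Delta_k+\bar\Delta)/16$. The second is at most $\bar\Delta/16$ because $\zeta\le\xi$. The third equals $768\kappa\iota/(\lambda^2M')\le\bar\Delta/16$. ∎

### B.3 Proof of Theorem 5

With probability at least $1-4K\delta'=1-\delta$, the conclusions of Lemmas 9 and 10 hold in all iterations. On this event,
$$\tfrac1\lambda\sqrt{2AC\Delta_kL_k(\pi_{k+1})}\le\frac{\Delta_k}4+\frac{2AC\xi}{\lambda^2}=\frac{\Delta_k}4+\frac{\bar\Delta}{16}.$$
Lemma 2 then gives $\Delta_{k+1}\le\Delta_k/2+\bar\Delta/4$. Therefore $\Delta_K\le2^{-K}\cdot3H/\lambda+\bar\Delta/2\le\bar\Delta$, and Lemma 3 bounds the error by $\epsilon$.

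An iteration uses $M'+2M$ episodes with the pair test. With the multiscale test it uses $M'+2\sum_jM_jm_j=M'+\tilde O(W^2\iota/\xi)$. Substituting $W$, $\xi$ and $\kappa$ gives the three bounds. ∎

## Appendix C: Lower Bounds

### C.1 The Common Construction

The actions are $\pm1$. Since $H=100n$, we have $\gamma^n\ge0.99$ and $\gamma^{2n}\ge0.98$. An instance has two secrets $x,y\in\{\pm1\}^n$, drawn independently and uniformly. We bound the error averaged over instances, for a learner that uses $N\le2^{n/10}$ episodes. Each instance has three parts.

- **Sinks.** The absorbing states $\mathsf g$ and $\mathsf f$ have costs $0$ and $1$, so their optimal values are $0$ and $H$. All other costs are zero.
- **Locks.** The states of a lock with *prize* $z$ are the action strings of length less than $n$. After $n$ actions, the lock moves to $\mathsf g$ with probability $z$ if the string is $y$. In all other cases it moves to $\mathsf f$. Let $V(z)$ be the optimal value at its root.
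- **Corridor.** The corridor has layers $t=0,\dots,n-1$. Its last action leads to a *lottery* over the sinks and the lock roots. The value of a lottery is the expectation of $v^*$ under it. At layer $t$, the action $-x_{t+1}$ is called a *mistake*.

Each state has a *label*. A corridor state is labeled by its layer, and a sink by its name. A lock state is labeled by its string and, in C.2, by the index of its lock. When $\lambda=0$ and both actions are optimal, we take $\pi^*$ to be uniform unless stated otherwise.

**Lemma 11 (Hiding).** The instances can be modified, without changing optimal values, optimal policies or $C^{\pi^*}$, so that the following holds. Up to total variation $0.01$, any interaction of $N+1$ episodes can be simulated by a learner that observes only labels.

*Proof.* For each label other than the sinks, create a large set of names. Split it uniformly at random into equal blocks, one for each original state with that label. The names are the new states. Entering an original state now means entering a uniform element of its block, also under $\mu$ and $\nu$. Optimal values, optimal policies and density ratios are unchanged.

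Generate the random split lazily. Until some element is drawn twice, each new name is uniform among the unused names of its label, so the learner could have generated it itself. Reusing a restart state involves no new draw. There are at most $2n(N+1)$ draws, so for large blocks a repetition has probability below $0.01$. ∎

In each construction, $\pi^*$ will depend only on $(x,y)$ and the label. These at most $4^n$ policies form $\Pi$, which does not depend on the random split.

### C.2 Proof of Theorem 6

Let $\beta=5\epsilon/(2H)\le1/8$.

**Lotteries.** There are $2n$ locks, indexed by $(j,b)\in\{1,\dots,n\}\times\{\pm1\}$. Lock $(j,b)$ has prize $1$ if $b=x_j$ and prize $0$ otherwise. We have $V(0)=\gamma^nH\in[99n,100n]$ and $0\le V(1)\le n\lambda\omega_{\max}\le n$.

For $p\in\{-1,0,1\}^n$, the *reference lottery* $\mathsf R(p)$ gives probability $1/4$ to each sink and $(1+bp_j/2)/(4n)$ to lock $(j,b)$. Its value is
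$$\frac{H+V(0)+V(1)}4-\theta\langle p,x\rangle\in[0,H],\qquad\theta:=\frac{V(0)-V(1)}{8n}\in[12.25,\,12.5].$$
For $p\in\{\pm1\}^n$, the *true lottery* $\mathsf T(p)$ equals $\mathsf R(p)$ if $\langle p,x\rangle<n/2$. Otherwise it is the lottery on the two sinks that has the same value as $\mathsf R(p)$.

Let $p^{(h)}$ be $p$ with its first $h$ coordinates set to zero. Entrywise, $\mathsf T(p)\le4\mathsf R(p^{(h)})$. So the *decoy lottery*
$$\mathsf D_h(p)=\frac{\mathsf R(p^{(h)})-\beta\,\mathsf T(p)}{1-\beta}$$
is a probability distribution, and $\mathsf D_h(p)\ge\mathsf R(p^{(h)})/2$.

A corridor state at layer $t$ stores a prefix $p_{1:t}$ and a type, which is "true" or "decoy $h$" for some $h\le t$. Each action is appended to the prefix. The final lottery is $\mathsf T(p)$ or $\mathsf D_h(p)$, according to the type.

**Realizability.** From any state at layer $t$, the value of the final lottery is a constant minus $\theta\sum_{j>t}p_jx_j$. Adding a constant to both action values shifts $v^*$ by that constant and leaves $\pi^*$ unchanged. By backward induction, every state $s$ at layer $t$ satisfies
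$$Q^*(s,-x_{t+1})-Q^*(s,x_{t+1})=2\gamma^{n-t}\theta\ge24.\tag{10}$$
So in the corridor, $\pi^*$ depends only on $t$ and $x_{t+1}$. In a lock it depends on $y$, the string and the prize, and the prize is determined by $x$ and the label.

**Concentrability.** Let $\mu$ be the true state at layer $0$ with probability $8\beta$, and $\mathsf g$ otherwise. Let $\nu$ give weight $1/4$ to each of the following:

- the state $\mathsf g$;
- the state $\mathsf f$;
- a uniform lock, a uniform depth, and a uniform string of that depth;
- a uniform layer $h$ and a prefix $p_{1:h}$ drawn from $\pi^*$, with type "true" with probability $\beta$ and "decoy $h$" otherwise.

Comparing $\pi^*$ with the deterministic choice in (10) shows that it makes each mistake with probability at most $\lambda\omega_{\max}/24\le2^{-8}$. It enters a lock only after more than $n/4$ mistakes, which has probability at most $2^n\cdot2^{-2n}=2^{-n}$.

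Each lock state therefore has $d_{\mu,\pi^*}\le3\cdot2^{-n}/(8nH)$ and $\nu\ge2^{-n}/(8n^2)$, so the ratio is below $1$. At true corridor states the ratio is at most $32n/H<1$. Decoys are never visited from $\mu$, and at the sinks the ratio is at most $4$. Thus $C^{\pi^*}\le4$.

**Indistinguishability.** By Lemma 11, assume that only labels are observed. We compare three experiments.

- $E_0$ is the real one.
- $E_1$ is the same, except that all locks lead to $\mathsf f$ and episodes from $\mu$ use $\mathsf R(p)$ in place of $\mathsf T(p)$.
- $E_2$ is the same as $E_1$, except that each episode restarted at layer $h$ uses an independent draw from $\mathsf R(p^{(h)})$.

In $E_2$ the observations are independent of $(x,y)$.

The experiments $E_0$ and $E_1$ agree until a lock string equals $y$ or an episode from $\mu$ has $\langle p,x\rangle\ge n/2$. In $E_2$ this event has probability at most $N(2^{-n}+e^{-n/8})\le0.01$. Hence $\mathrm{TV}(E_0,E_2)\le0.01+2\,\mathrm{TV}(E_1,E_2)$.

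To compare $E_1$ with $E_2$, condition on the secrets and on the hidden prefixes of all restart draws, but not on their types. Consider an episode restarted in the corridor, and let $\beta'$ be the posterior probability that its initial state has type "true". Its outcome has law
$$\beta'\mathsf T+(1-\beta')\mathsf D=\mathsf R+\frac{\beta'-\beta}{1-\beta}(\mathsf T-\mathsf R).$$

- If $m=1$, then $\beta'=\beta$ in every episode, so $\mathrm{TV}(E_1,E_2)=0$.
- If $m<\infty$, each earlier use of the state multiplies the posterior odds by at most $\max\mathsf T/\mathsf D\le8$. So $|\beta'-\beta|\le8^m\beta$. Since $\chi^2(\mathsf T\|\mathsf R)\le3$, the episode contributes at most $4\cdot64^m\beta^2$ to the KL divergence. By the chain rule and Pinsker's inequality, $\mathrm{TV}(E_1,E_2)\le\sqrt{2\cdot64^m\beta^2N}$.
- For any $m$, a true restart state is drawn with probability at most $\beta N$, and $\mathrm{TV}(\mathsf D,\mathsf R)\le2\beta$. So $\mathrm{TV}(E_1,E_2)\le3\beta N$.

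For a small enough $c_0$, whenever $N$ is below the bound of the theorem, we get $\mathrm{TV}(E_1,E_2)\le0.1$. Including the loss from Lemma 11, the total distance is below $1/4$.

**The error.** Run the returned policy $\hat\pi$ through the corridor, from the true state at layer $0$. In $E_2$ its actions are independent of $x$, so each is a mistake with probability $1/2$. In the real experiment, each is therefore a mistake with probability at least $1/4$.

We have $T^{\hat\pi}v^*-v^*\ge0$ at all states. In the corridor, (10) gives $T^{\hat\pi}v^*-v^*\ge24\,\hat\pi(\text{mistake})-1/12$. By (2),
$$\mathbb E[\mu v^{\hat\pi}-\mu v^*]\ge8\beta\cdot0.99\,n\,(6-1/12)>40\beta n=\epsilon.\qquad∎$$

### C.3 Proof of Theorem 7

#### The case that is not steep

Let $r=2m+1$ and $\rho_i=i^2/r^2$ for $i=1,\dots,r$. The assumption on $\lambda$ gives $\lambda G\le\rho_1/2$.

**Locks.** We use prizes $z\in[0.4,0.6]$, which are not part of the label. At a prefix of $y$, the action that continues $y$ is better by at least $0.4\gamma^nH-n\ge\lambda G$. So $\pi^*$ follows $y$ deterministically and is uniform at the other lock states, whatever the prize. Consequently,
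$$V(z)=\gamma^nH(1-z)+\lambda\omega_{\max}\sum_{t<n}\gamma^t,$$
and $V$ takes every value in $[H/2,\,H/2+n]$.

**Corridor.** A state at layer $t$ stores a mistake counter $k$ and a *table* $w:\{\pm1\}^{n-t}\to[0,1]$. Action $a$ updates the counter and replaces $w$ by $w(a,\cdot)$. After the last action, $w$ is a number. The lottery then moves to a uniform sink with probability $w$. Otherwise it moves to a lock whose prize satisfies
$$V(z)=\frac H2+\frac{\rho_1k}{1-w}.$$
The *true table* at layer $t$ is the indicator of the suffix $x_{t+1:n}$. Let $\mu$ be layer $0$ with the true table and $k=0$.

Restart states will have $k=0$ and either the true table or a table with entries at most $1-\rho_1$. We keep only the states reachable from these. Then the required prize always exists, and $w=1$ occurs only with $k=0$. So every lottery has value $H/2+\rho_1k$.

By backward induction, a mistake at layer $t$ increases $Q^*$ by $\gamma^{n-t}\rho_1>\lambda G$. Thus $\pi^*$ plays $x$ deterministically at all corridor states. This proves realizability and gives $\mu v^*\le51n$.

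**Restart distribution.** Fix a layer $t$. Let $\mathsf W_\rho$ be the law of a table whose entries independently equal $1-\rho$ with probability $\rho$, and $0$ otherwise. Let $\mathsf W^x_\rho$ be the same law with the entry at $x_{t+1:n}$ forced to $1-\rho$. Then $\mathsf W^x_0$ is the point mass at the true table, and $\mathsf W^x_\rho\le\mathsf W_\rho/\rho$ for $\rho>0$.

Under $\mathsf W_\rho^x$, each moment of degree at most $m$ in the entries is a polynomial in $\rho$ of degree at most $2m$. By Lagrange interpolation at $\rho_1,\dots,\rho_r$, the measures $\mathsf W_0^x$ and $\sum_i\alpha_i\mathsf W^x_{\rho_i}$ have equal moments up to degree $m$, where
$$\alpha_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2},\qquad|\alpha_i|=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2.$$
Let $\Lambda=\sum_i|\alpha_i|/\rho_i\le4r^2$. Restart tables at layer $t$ are drawn from
$$\frac1\Lambda\Big[\mathsf W^x_0+\sum_i\Big(\frac{|\alpha_i|}{\rho_i}\mathsf W_{\rho_i}-\alpha_i\mathsf W^x_{\rho_i}\Big)\Big].\tag{11}$$
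Each term of the sum is a nonnegative measure on tables with entries at most $1-\rho_1$. Since $\sum_i\alpha_i=1$, (11) is a probability measure. Its moments up to degree $m$ equal those of $\Lambda^{-1}\sum_i|\alpha_i|\rho_i^{-1}\mathsf W_{\rho_i}$, which does not depend on $x$.

Let $\nu$ give weight $1/4$ to each sink, and weight $1/2$ to a uniform layer with a table from (11). The optimal policy visits only the sinks and the states with the true table and $k=0$. Thus
$$C^{\pi^*}\le\max\{4,\,2n\Lambda/H\}\le\max\{4,m^2\}.$$

**Indistinguishability.** Append one episode of $\hat\pi$ from $\mu$, and apply Lemma 11. Consider the modified experiment in which all locks lead to $\mathsf f$, and every episode from $\mu$ enters a lock after the corridor. It agrees with the real one until a lock string equals $y$ or an episode from $\mu$ plays $x$.

In the modified experiment, fix any sequence of actions and observed labels. Each restart draw contributes to its probability the expectation of a product of at most $m$ affine functions of the table. By the moment property of (11), this does not depend on $x$. So the observations are independent of $(x,y)$, and the two experiments differ with probability at most $2(N+1)2^{-n}\le0.01$.

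With probability at least $0.98$, the appended episode therefore has discounted cost $\gamma^{2n}H\ge98n$. The regularizer is nonnegative, so the expected error is at least $96n-51n>H/5$.

#### The unregularized case

Use the same corridor without the counter, and a single prize with $V(z)=H/2$. Restart tables have independent uniform entries in $\{0,1\}$. Under $\mu$, the table has the same law, but with the entry at $x$ forced to $1$.

Every lottery has value $H/2$. So the policy that plays $x$ in the corridor and follows $y$ in the lock is optimal, and we take it as $\pi^*$. It satisfies $\mu v^*\le50n$ and never enters the lock from $\mu$. At each layer, the law of its table is at most twice the restart law. Hence $C^{\pi^*}\le4$.

Now modify the experiment so that the lock always leads to $\mathsf f$ and no entry is forced. For any $m$, the observations are independent of $(x,y)$. The two experiments again agree until a lock string equals $y$ or an episode from $\mu$ plays $x$. Including Lemma 11, their total variation distance is at most $0.02$.

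In the modified experiment, the appended episode has a fresh table, so it enters the lock with probability $1/2$. Its expected cost is at least $\frac12\cdot98n+\frac12\cdot49n>73n$. Since its cost is at most $H$, the expected error in the real experiment is at least $73n-2n-50n>H/5$. ∎
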